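# Likelihood ratio and Akaike's penalty for the presence of jumps in ergodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice between a scalar ergodic diffusion and the same model with an added compound Poisson term, using the genuine likelihood of $n$ observations with step $h_n$. We assume bounded smooth coefficients, a parametric elliptic volatility whose stationary law has a power behaviour near its minimum, and $n^{-1+c}\le h_n\le n^{-1/2-c}$. The jump distribution is arbitrary, and the intensity is at most $\bar\lambda_n$, where $\bar\lambda_nh_n=n^{-\beta+o(1)}$ and $0<\beta<1$. There is a sharp threshold at $\beta=3/4$.

For $\beta>3/4$ and jump-free data, the log-likelihood ratio converges, without centring or scaling, to an explicit Poisson functional. Akaike's bias correction for the whole infinite-dimensional jump component then converges to a finite constant. We also find the likelihood ratio limit for Merton's normal jumps. In this range the likelihood ratio test is consistent against every detectable sequence of jump measures within the intensity bound. For $\beta\le3/4$ the ratio diverges, every fixed penalty selects spurious jumps with probability tending to one, and no test of level below one has this consistency property.

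## 1. Introduction

Let $\mathbf X_n=\{X_{t_k}\}_{k=0}^n$, with $t_k=kh_n$ and $T_n=nh_n\to\infty$, be a high-frequency sample of a real-valued process. We compare the two candidate models

$$dX_t=a(X_t)dt+b(X_t,\sigma)dw_t,$$

$$dX_t=a(X_t)dt+b(X_t,\sigma)dw_t+\int zN_\nu(dt,dz).$$

Here $w$ is a standard Wiener process and $N_\nu$ is an independent Poisson random measure with mean measure $\nu(dz)dt$. The unknowns are $\alpha=(a,\sigma)\in\mathcal A\times\Theta$ and the finite measure $\nu$, which ranges over a family $\mathcal N$ containing $0$.

Akaike's criterion [Aka74] was justified for ergodic diffusions by Uchida [Uch10]. For jump diffusions, Uehara [Ueh25] evaluated the expected genuine log-likelihood, obtained the parameter count as the bias correction, and derived chi-square selection probabilities. Related regular theory is in [OU21], [NKU25] and [KU26]. In [Ueh25] the intensity is bounded away from zero, so one cannot ask whether the jump term should be there at all. At $\nu=0$ the intensity is on the boundary and the jump distribution is unidentified. Likelihood ratios have nevertheless long been used for this comparison [BT83], and [KSB03] calibrates them by simulation. The tests in [LM08], [AJ09] and [MF26] use maxima or power variations instead.

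Let $q_t(x,x';\alpha,\nu)$ be the transition density, and let $\mathbf Z_n$ be an independent copy of $\mathbf X_n$. Put

$$l_n(\alpha,\nu)=l_n(\mathbf X_n;\alpha,\nu)=\sum_{k=1}^n\log q_{h_n}(X_{t_{k-1}},X_{t_k};\alpha,\nu),\qquad \mathrm{EL}_n(\alpha,\nu)=E_{\mathbf Z_n}[l_n(\mathbf Z_n;\alpha,\nu)],$$

$$\Lambda_n(\mathcal N)=\sup_{\alpha,\ \nu\in\mathcal N}l_n(\alpha,\nu)-\sup_\alpha l_n(\alpha,0).$$

We answer both questions of [Ueh25], the bias and the selection probability, at $\nu=0$. Under the assumptions of Section 2.1, the answer depends on the largest expected number of jumps allowed in the sample, $\bar\lambda_nT_n=n^{1-\beta+o(1)}$.

- If $\beta>3/4$, then $\Lambda_n$ has a nondegenerate limit, even when $\mathcal N$ allows every jump distribution. The limit depends on the diffusion only through one exponent. The Akaike correction for the jump term is a finite constant, and the likelihood ratio test detects every alternative in the model that any test can detect.
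- If $\beta\le3/4$, then $\Lambda_n$ diverges, already for normal jumps, and no nontrivial test detects every detectable alternative.

For a fixed intensity bound, the threshold is $h_n=n^{-3/4}$. The sampling range $n^{-3/5}\lesssim h_n\lesssim n^{-4/7}$ of [Ueh25] lies on the divergent side.

The closest earlier results concern independent normal mixtures. There the likelihood ratio for homogeneity has a Gaussian-process limit when the locations are bounded [AGM09, ZV25], and diverges when they are not [Har85, BC93, LS04, JZ19]. Tests based on it with diverging critical values are studied in [JZ16]. Our divergence proof uses Hartigan's idea of many nearly independent directions.

The exponent $3/4$ and the value $1-\sqrt{1-\beta}$ below come from the sparse detection boundary [Ing97, DJ04]. Infinitely divisible limits for one specified alternative appear in [Ing97, DJ17]; see also [BBM05]. Adaptation in that model is studied in [Ing01].

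We need three further steps. The first is a transition density estimate that is uniform over all jump distributions; it starts from the expansion in the number of jumps used in [OU21] and [Ueh25]. The second is control of the likelihood simultaneously over all mixing measures, with state-dependent noise. The third is convergence of the maximizer and of its predictive loss, with moments.

Section 2 gives the assumptions and results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main result

We use the following notation.

- $h=h_n$, $L=\log n$, $\Delta_kX=X_{t_k}-X_{t_{k-1}}$, and $E_{k-1}$ is conditional expectation given the past up to $t_{k-1}$.
- The true coefficients are $a_0$ and $b_0=b(\cdot,\sigma_0)$, and $\alpha_0=(a_0,\sigma_0)$. $P_\nu$ is the law with these coefficients and jump measure $\nu$. Unless stated otherwise, the data follow $P_0$.
- $p_t(x,x';\alpha)=q_t(x,x';\alpha,0)$, and $|\nu|$ is the total mass of $\nu$.
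- $\phi_v$ is the $\mathrm N(0,v)$ density, $\phi=\phi_1$, and $\bar\Phi$ is the standard normal tail.
- $\rho(x)=x-\log(1+x)$ and $\psi(\gamma)=2\gamma-\gamma^2$.
- $c$ and $C$ are positive constants that may change from line to line, and $\lesssim$ is inequality up to such a constant for large $n$.

### 2.1. Assumptions

**Assumption 2.1** (Coefficients). $\mathcal A$ is a nonempty set of functions. The elements of $\mathcal A\cup\{a_0\}$ are $C^1$, with $|a|+|a'|\le C$. The set $\Theta\ni\sigma_0$ is a bounded convex Euclidean domain. We have $c\le b\le C$, and $\partial_xb$, $\partial_x^2b$, $\partial_\sigma b$, $\partial_\sigma\partial_xb$ are continuous and bounded.

**Assumption 2.2** (Ergodicity and identifiability). $xa_0(x)\le-c|x|$ for large $|x|$. Under every $P_\nu$, the law of $X_0$ is the invariant law $\pi_0$ of the jump-free equation. Moreover,
$$\int(b(x,\sigma)-b_0(x))^2\pi_0(dx)\ge c|\sigma-\sigma_0|^2,\qquad\sigma\in\Theta.$$

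**Assumption 2.3** (Low-volatility states). Let $b_*=\inf_xb_0(x)$. For some $c_F>0$ and $\kappa\ge0$,
$$F(v):=\pi_0\{x:1-b_*/b_0(x)\le v\}\sim c_Fv^\kappa\qquad(v\downarrow0).$$

**Assumption 2.4** (Sampling and intensity bound). $n^{-1+c}\le h_n\le n^{-1/2-c}$ for large $n$, and $\varepsilon_n:=\bar\lambda_nh_n=n^{-\beta+o(1)}$ with $\beta\in(0,1)$.

Let $\mathcal N_n$ be the set of all measures on $\mathbb R$ with $|\nu|\le\bar\lambda_n$. Merton's family [Mer76] is
$$\mathcal N_n^G=\{\lambda\,\mathrm N(z,v):0\le\lambda\le\bar\lambda_n,\ z\in\mathbb R,\ v\ge0\}.$$
A family with $0\in\mathcal N\subset\mathcal N_n$ is called *rich* if its weak closure contains every $\lambda\delta_z$ with $\lambda\le\bar\lambda_n$.

Some comments on these conditions follow.

- The drift class may be infinite-dimensional, and it need not contain $a_0$.
- Constant volatility gives $\kappa=0$. If $b_*$ is attained at finitely many nondegenerate minima and $\liminf_{|x|\to\infty}b_0(x)>b_*$, then $\kappa=1/2$.
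- Every location–scale family with unrestricted location and scale is rich.

### 2.2. Likelihood analysis

The first estimate requires no density or moment of the jump distribution.

**Theorem 2.5.** Suppose that Assumptions 2.1 and 2.4 hold. Let $\varepsilon=h|\nu|\le1$, and define $G\ge0$ by
$$q_h(x,x';\alpha,\nu)=e^{-\varepsilon}p_h(x,x';\alpha)(1+G).$$
Put $\xi=(x'-x)/(b(x,\sigma)\sqrt h)$ and $\tau(z)=z/(b(x,\sigma)\sqrt h)$. Then, uniformly in $\alpha$, $\nu$ and $|x'-x|\le\sqrt hL$,
$$\Big|G-h\int e^{\xi\tau(z)-\tau(z)^2/2}\nu(dz)\Big|\lesssim\varepsilon(\sqrt hL^6+\varepsilon)e^{\xi^2/2}.$$
In particular, $G\lesssim\varepsilon e^{\xi^2/2}$.

We identify $\nu$ with the image $\mu$ of $h\nu$ under $z\mapsto z/(b_*\sqrt h)$. Define
$$Y_k=\frac{\Delta_kw}{\sqrt h},\qquad V_k=1-\frac{b_*}{b_0(X_{t_{k-1}})},\qquad e(u,v,\xi)=e^{u(1-v)\xi-u^2(1-v)^2/2},$$
and write $e_k(u)=e(u,V_k,Y_k)$ and $g_k(\mu)=\int e_k\,d\mu$. Since $E_{k-1}e_k(u)=1$, the field
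$$\mathbb G_n(\mu)=\sum_{k=1}^n\log(1+g_k(\mu))-n|\mu|$$
has mean $-\mathcal K_n(\mu)$, where $\mathcal K_n(\mu)=nE\rho(g_1(\mu))$.

Fix $c_0\in(0,1/16)$ with $\sqrt h\le n^{-1/4-2c_0}$ for large $n$. Put $\delta_n=n^{-1/4-c_0}$ and $\mathcal N_n^\circ=\{\nu:h|\nu|\le n^{-3/4}\}$.

**Proposition 2.6.** Suppose that Assumptions 2.1–2.4 hold. Let $R_n$ be the supremum of
$$|l_n(\alpha,\nu)-l_n(\alpha,0)-\mathbb G_n(\mu)|$$
over $a\in\mathcal A\cup\{a_0\}$, $|\sigma-\sigma_0|\le\delta_n$ and $\nu\in\mathcal N_n^\circ$. Then $R_n\to0$ in $L^p$ for every $p<\infty$. If $0\in\mathcal N\subset\mathcal N_n^\circ$, the same holds for $\Lambda_n(\mathcal N)-\sup_{\nu\in\mathcal N}\mathbb G_n(\mu)$.

We next describe the limit field. Let $\Pi$ be a Poisson random measure on $\{-1,1\}\times\mathbb R\times[0,\infty)$ with mean
$$\bar\Pi=(\text{counting measure})\otimes e^{-\eta}d\eta\otimes d(s^\kappa),$$
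where $d(s^0)$ means $\delta_0$. Let $\mathcal M$ be the set of finite measures with compact support in $\{1/2<|\gamma|<1\}$. For $m\in\mathcal M$ put
$$f_m(\iota,\eta,s)=\int_{\iota\gamma>0}e^{|\gamma|\eta-|\gamma|(1-|\gamma|)s}\,m(d\gamma),$$
$$\mathcal K(m)=\int\rho(f_m)\,d\bar\Pi,\qquad \mathbb L(m)=\int\log(1+f_m)\,d(\Pi-\bar\Pi)-\mathcal K(m).$$

Define $\ell=\ell_n$ by $c_Fn\ell^{-2\kappa-1}\phi(\ell)=1$, so that $\ell^2\sim2\log n$. Let $\mu_m$ be the image of $e^{-\ell^2\psi(|\gamma|)/2}m(d\gamma)$ under $\gamma\mapsto\gamma\ell$. Thus $\gamma$ labels jumps of size about $\gamma b_*\sqrt{2h\log n}$. For $I=[\gamma_0,\gamma_1]\subset(1/2,1)$, let $\mathcal M_{I,K}$ be the weakly compact set of measures on $\{|\gamma|\in I\}$ with mass at most $K$.

**Proposition 2.7.** Suppose that Assumptions 2.1–2.4 hold. On every $\mathcal M_{I,K}$, the function $\mathcal K$ is finite and continuous, and $\mathbb L$ has a continuous version. Moreover, $\mathcal K_n(\mu_m)\to\mathcal K(m)$ uniformly, and $m\mapsto\mathbb G_n(\mu_m)$ converges in law to $\mathbb L$ in $C(\mathcal M_{I,K})$.

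### 2.3. Main result

For $\beta>3/4$, let $\gamma_\beta=1-\sqrt{1-\beta}$. Then $\gamma_\beta>1/2$ and $\psi(\gamma_\beta)=\beta$. Define
$$\mathcal M_\beta=\{m\in\mathcal M:m(|\gamma|<\gamma_\beta)=0\},$$
$$\mathcal M_\beta^G=\{x\delta_\gamma:x\ge0,\ \gamma_\beta\le|\gamma|<1\}\cup\{x_+\delta_\gamma+x_-\delta_{-\gamma}:x_\pm\ge0,\ \beta\le\gamma<1\}.$$

**Theorem 2.8.** Suppose that Assumptions 2.1–2.4 hold and that the data have no jumps.

1. If $\beta>3/4$, then, in law and with all moments,
$$\Lambda_n(\mathcal N_n)\to\Lambda:=\max_{m\in\mathcal M_\beta}\mathbb L(m),\qquad \Lambda_n(\mathcal N_n^G)\to\Lambda^G:=\max_{m\in\mathcal M_\beta^G}\mathbb L(m).$$
Almost surely both maxima are attained, the first at a unique $\hat m$. Each limit law has an atom at $0$, no other atom, and unbounded support.
2. If $\beta\le3/4$, then $\Lambda_n(\mathcal N)\to\infty$ in probability for every rich family $\mathcal N$.

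A criterion with penalty $k$ selects the jump model when $\Lambda_n>k$. For Merton's family, AIC has $k=3$. The theorem immediately gives the selection probabilities.

**Corollary 2.9.** In the setting of Theorem 2.8, for every $k>0$,
$$\lim_{n\to\infty}P_0(\Lambda_n(\mathcal N_n^G)>k)=\begin{cases}P(\Lambda^G>k)\in(0,1),&\beta>3/4,\\ 1,&\beta\le3/4.\end{cases}$$
The same holds for $\mathcal N_n$ and $\Lambda$. In both families, when $\beta>3/4$, penalties $k_n$ make the selection probability tend to zero if and only if $k_n\to\infty$.

We turn to prediction. The *joint* estimator $(\hat\alpha_n,\hat\nu_n)$ maximizes $l_n$. The *stepwise* estimator first maximizes $l_n(\cdot,0)$ and then $l_n(\hat\alpha_n,\cdot)$. A maximizer here means any measurable choice within $1/n$ of the supremum. The apparent gain and the predictive loss due to the fitted jumps are
$$\hat\Lambda_n=l_n(\hat\alpha_n,\hat\nu_n)-l_n(\hat\alpha_n,0),\qquad D_n=\mathrm{EL}_n(\hat\alpha_n,0)-\mathrm{EL}_n(\hat\alpha_n,\hat\nu_n).$$

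**Theorem 2.10.** Suppose that Assumptions 2.1–2.4 hold and that the data have no jumps.

1. Let $\beta>3/4$ and $\mathcal N=\mathcal N_n$. For either estimator, $(\hat\Lambda_n,D_n)\to(\Lambda,\mathcal K(\hat m))$ in law and with all moments. Hence, with
$$\mathfrak b(\beta,\kappa)=E[\Lambda+\mathcal K(\hat m)]\in(0,\infty),$$
we have
$$E\Big[\hat\Lambda_n-\mathfrak b(\beta,\kappa)-\big\{\mathrm{EL}_n(\hat\alpha_n,\hat\nu_n)-\mathrm{EL}_n(\hat\alpha_n,0)\big\}\Big]\to0.$$
Moreover, $\mathfrak b(\beta,\kappa)\to\infty$ as $\beta\downarrow3/4$.
2. Let $\beta\le3/4$, let $\mathcal N$ be rich, and let $a_0\in\mathcal A$. Then the joint estimator satisfies $E[l_n(\hat\alpha_n,\hat\nu_n)-\mathrm{EL}_n(\hat\alpha_n,\hat\nu_n)]\to\infty$.

**Remark 2.11.** For the stepwise estimator, $\mathfrak b(\beta,\kappa)$ is the limiting difference between the Akaike biases of the two fitted models. It therefore replaces the number of jump parameters, and the resulting rule keeps the jumps when $\hat\Lambda_n>\mathfrak b(\beta,\kappa)$. As is usual for AIC, the bias is computed under the smaller model. We do not claim unbiasedness when the data have jumps.

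Call a sequence $(\nu_n)$ *detectable* if the total variation distance between the laws of $\mathbf X_n$ under $P_{\nu_n}$ and $P_0$ tends to $1$. Equivalently, some test that knows $\alpha_0$ and $\nu_n$ has both error probabilities tending to zero.

**Theorem 2.12.** Suppose that Assumptions 2.1–2.4 hold.

1. Let $\beta>3/4$ and let $\mathcal N$ be rich. For every detectable sequence $\nu_n\in\mathcal N$, we have $\Lambda_n(\mathcal N)\to\infty$ in $P_{\nu_n}$-probability.
2. Let $\beta\le3/4$. For every sequence of tests $\varphi_n(\mathbf X_n)$, even one that uses $\alpha_0$, there is a detectable sequence $\nu_n=\lambda_n\delta_{z_n}\in\mathcal N_n$ with
$$\limsup_{n\to\infty}\,(E_{\nu_n}\varphi_n-E_0\varphi_n)\le0.$$

Thus, for $\beta>3/4$, the test $\{\Lambda_n(\mathcal N_n)>k\}$ has asymptotic size $P(\Lambda>k)$ and is consistent against every detectable sequence in $\mathcal N_n$. A test of level below one with this property exists if and only if $\beta>3/4$.

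## 3. Examples

This section is analytic; no simulation is reported. Take $a_0(x)=-\tanh x$.

**Constant volatility.** If $b(x,\sigma)=\sigma$, then $\kappa=0$. For each sign, the values $e^{-\eta}$ at the points of $\Pi$ are the arrival times $\Gamma_i$ of a unit Poisson process. For $\gamma>0$ this gives, as a limit in probability,
$$\mathbb L(x\delta_\gamma)=\lim_{R\to\infty}\Big\{\sum_{\Gamma_i\le R}\log(1+x\Gamma_i^{-\gamma})-\frac{xR^{1-\gamma}}{1-\gamma}\Big\}.$$
The two signs contribute independently and additively.

**State-dependent volatility.** Let $b(x,\sigma)=(\sigma_1x^2+\sigma_2)/(1+x^2)$, with both parameters bounded and bounded away from zero. If $\sigma_1>\sigma_2$ at the true value, then $\kappa=1/2$. If $\sigma_1<\sigma_2$, as in the simulation of [Ueh25], the infimum is approached only at infinity and Assumption 2.3 fails. Our results do not cover that case, nor multidimensional processes.

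**The intensity bound.** With fixed $\bar\lambda$ and $h_n=n^{-8/9}$, we have $\gamma_\beta=2/3$, and AIC selects spurious Merton jumps with limiting probability $P(\Lambda^G>3)<1$. With $h_n=n^{-3/5}$, it does so with probability tending to one. In the latter design, choosing $\bar\lambda_n=n^{1/9}/T_n$ restores the former limit, at the price of allowing only rare jumps.

## 4. Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Such bounds are uniform in any further index, so polynomially many of these events hold simultaneously.

We repeatedly use Rosenthal's inequality for martingale differences [HH80, Theorem 2.12]: for $p\ge2$,
$$E\Big|\sum d_k\Big|^p\le C_p\Big\{E\Big(\sum E_{k-1}|d_k|^2\Big)^{p/2}+\sum E|d_k|^p\Big\}.$$

### 4.1. Proof of Theorem 2.5

After the Lamperti transform, the jump-free process has unit volatility and a drift $\tilde a$ that is bounded with bounded derivative. Girsanov's theorem gives the Brownian bridge formula of [DF86]. Its bridge factor $E\exp\{-\frac12\int_0^t(\tilde a^2+\tilde a')\}$ is $e^{O(t)}$. Hence, uniformly in $\alpha$, $x$ and $x'$,
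$$\log p_t(x,x';\alpha)=-\frac12\log(2\pi t\,b(x')^2)-\frac1{2t}\Big(\int_x^{x'}\frac1b\Big)^2+\int_x^{x'}\Big(\frac a{b^2}-\frac{\partial_xb}{2b}\Big)+O(t),\tag{4.1}$$
where $b=b(\cdot,\sigma)$. In particular,
$$c\phi_{ct}(x'-x)\le p_t(x,x';\alpha)\le C\phi_{Ct}(x'-x),\qquad t\le1.\tag{4.2}$$

Let $q^{(j)}(z_1,\dots,z_j)$ be the density of $X_h$ at $x'$, given $X_0=x$ and exactly $j$ jumps with these sizes. Conditioning on the jumps and convolving (4.2), we get
$$q_h=e^{-\varepsilon}\Big(p_h+\sum_{j\ge1}\frac{h^j}{j!}\int q^{(j)}d\nu^{\otimes j}\Big),\qquad q^{(j)}\le\frac{C^{j+1}}{\sqrt h},\qquad q^{(1)}(x'-x)\ge\frac c{\sqrt h}.\tag{4.3}$$
With $x_2=x'-x-z-x_1$,
$$q^{(1)}(z)=\frac1h\int_0^h\!\!\int p_t(x,x+x_1)\,p_{h-t}(x'-x_2,x')\,dx_1dt.$$

Suppose that $|x_1|\le\sqrt tL^2$ and $|x_2|\le\sqrt{h-t}L^2$. Then all points involved are within $2\sqrt hL^2$ of $x$. By (4.1), the integrand equals
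$$\phi_{tb(x)^2}(x_1)\,\phi_{(h-t)b(x)^2}(x_2)\,(1+O(\sqrt hL^6)).$$
Elsewhere, both the integrand and this Gaussian product are at most $Ce^{-cL^4}\phi_{Ct}(x_1)\phi_{C(h-t)}(x_2)$. Therefore, uniformly in $z$,
$$q^{(1)}(z)=\phi_{hb(x)^2}(x'-x-z)(1+O(\sqrt hL^6))+O(h^{-1/2}e^{-cL^4}).$$
Likewise $p_h=\phi_{hb(x)^2}(x'-x)(1+O(\sqrt hL^6))$. Divide (4.3) by $e^{-\varepsilon}p_h$ and use $e^{\xi\tau-\tau^2/2}\le e^{\xi^2/2}$. The terms with $j\ge2$ contribute $O(\varepsilon^2e^{\xi^2/2})$. This proves the theorem. ∎

We record two consequences. First, each $q^{(j)}$ is bounded and continuous, so $l_n$ is weakly continuous in $\nu$. A family may therefore be replaced by its closure in $\Lambda_n$. Second, for $|\mu|\le1$,
$$|l_n(\alpha,\nu)|\lesssim\sum_k\big(L+|\Delta_kX|^2/h\big),\qquad|\mathbb G_n(\mu)|\le\sum_k(1+Y_k^2),\qquad\mathcal K_n(\mu)\le n.\tag{4.4}$$
These bounds have moments of polynomial size under $P_0$. In moment estimates we may thus restrict to any event that holds w.o.p.

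### 4.2. Proof of Proposition 2.6

In the next two lemmas the data may follow $P_{\nu_0}$ for any $\nu_0\in\mathcal N_n^\circ$. Let $\Omega_n$ be the event that $\max_k|\Delta_kX|\le\sqrt hL$ and no sampling interval contains two jumps. It holds w.o.p. under $P_0$. A statement holds *w.o.p. on $\Omega_n$* if, w.o.p., either it holds or $\Omega_n$ fails.

Put $\xi_k=\Delta_kX/(b_0(X_{t_{k-1}})\sqrt h)$. The exponential martingale inequality, Poisson tail bounds and the Burkholder inequality give the following w.o.p.:

- $\max_k|Y_k|\le L$, and the continuous part of $X$ oscillates by at most $\sqrt hL$ on each sampling interval;
- there are at most $2n^{1/4}$ jumps;
- $|\xi_k-Y_k|\le n^{c_0/2}\sqrt h$ on every interval without a jump.

On $\Omega_n$, each jump is then at most $2\sqrt hL$ in size, and the absolute jump sizes sum to $o(1)$.

**Lemma 4.1.** If $|f|\le1$ and $f$ has Lipschitz constant at most $n^{1/8}$, then $|n^{-1}\sum_kf(X_{t_{k-1}})-\pi_0f|\le n^{-c}$ w.o.p. on $\Omega_n$.

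*Proof.* The density of $\pi_0$ is proportional to $b_0^{-2}\exp\int2a_0/b_0^2$. By Assumption 2.2, the function
$$\chi'(x)=\frac2{b_0(x)^2\pi_0(x)}\int_{-\infty}^x(f-\pi_0f)\,d\pi_0$$
is bounded. It solves $\frac12b_0^2\chi''+a_0\chi'=f-\pi_0f$. Itô's formula gives
$$\int_0^{T_n}(f(X_t)-\pi_0f)dt=\chi(X_{T_n})-\chi(X_0)-\int_0^{T_n}(\chi'b_0)(X_t)dw_t-\sum_{t\le T_n}\Delta\chi(X_t).$$
The drift points inward outside a bounded interval. Considering the last visit to that interval, we find
$$|X_{T_n}|\le C+|X_0|+2\sup_{t\le T_n}\Big|\int_0^tb_0(X_s)dw_s\Big|+\sum_{t\le T_n}|\Delta X_t|.$$
The time integral is therefore $O(\sqrt{T_n}L)$ w.o.p. on $\Omega_n$. Replacing the time average by the discrete average costs $O(n^{1/8}\sqrt hL)$. ∎

Let $S_n(\theta)=\sum_k\log(1+\theta e^{Y_k^2/2})$ for $n^{-2}\le\theta\le1$. For $p\ge1$ we have $\log^p(1+x)\le C_px$. Splitting at $|Y_1|=L$ shows that the $p$-th moment of each summand is $O(\theta L)$. Rosenthal's inequality gives
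$$ES_n(\theta)^p\lesssim(n\theta L)^p+n\theta L,\qquad p\ge2.\tag{4.5}$$

**Lemma 4.2.** W.o.p. on $\Omega_n$, for all $a\in\mathcal A$, $\nu\in\mathcal N_n^\circ$ and $|\sigma-\sigma_0|>\delta_n$,
$$l_n((a,\sigma),\nu)<l_n((a,\sigma_0),0)-1.$$

*Proof.* Put $\varrho_k=(b_0/b(\cdot,\sigma))^2(X_{t_{k-1}})$. Subtract $\log\phi_{hb(x,\sigma)^2}(x'-x)$ from the explicit terms of (4.1). For $|x'-x|\le\sqrt hL$, the difference has $\sigma$-derivative $O(\sqrt hL^3)$. Replacing $\xi_k$ by $Y_k$, we obtain
$$\begin{aligned}l_n((a,\sigma),0)-l_n((a,\sigma_0),0)={}&-\frac12\sum_k(\varrho_k-1-\log\varrho_k)-\frac12\sum_k(Y_k^2-1)(\varrho_k-1)\\&+O\big(n^{1+c_0/2}\sqrt hL^3|\sigma-\sigma_0|+nh+n^{1/4}L^2\big).\end{aligned}$$

Apply Lemma 4.1 to a constant multiple of $(b(\cdot,\sigma)-b_0)^2/|\sigma-\sigma_0|^2$. It shows that the first sum is at least $cn|\sigma-\sigma_0|^2$. By Rosenthal's inequality, the second is at most $n^{3/5}|\sigma-\sigma_0|$ in absolute value. Both bounds hold on a grid of mesh $n^{-2}$, and hence for all $|\sigma-\sigma_0|>\delta_n$. The displayed difference is thus at most $-cn|\sigma-\sigma_0|^2$.

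By Theorem 2.5, the gain from adding $\nu$ is at most
$$\sum_k\log\big(1+Cn^{-3/4}e^{\varrho_k\xi_k^2/2}\big).$$
Each term is $O(L^2)$, so the intervals with jumps contribute $O(n^{1/4}L^2)$.

If $|\sigma-\sigma_0|\le L^{-2}$, the remaining terms sum to at most $S_n(Cn^{-3/4})$. This is at most $n^{1/3}=o(n\delta_n^2)$ w.o.p., by (4.5).

For arbitrary $\sigma$ and small $c$, the jump-free terms with $|Y_k|\le c\sqrt L$ are $O(n^{-1/2})$. W.o.p. there are at most $n^{1-c'}$ other terms, for some $c'>0$. The gain is then $o(nL^{-4})$, which settles the case $|\sigma-\sigma_0|>L^{-2}$. ∎

Let $G_k(\alpha,\nu)$ be the quantity $G$ of Theorem 2.5 for the $k$-th increment. Write $e^{\xi\tau-\tau^2/2}=e^{\xi^2/2}e^{-(\xi-\tau)^2/2}$. The last factor has bounded derivative in $\xi$, and derivative $O(1+|\xi|)$ in $\log|\tau|$. Theorem 2.5 therefore yields
$$\Big|G_k(\alpha,\nu)-\int e(u,V_k,Y)\mu(du)\Big|\lesssim|\mu|\,\delta_nL^2e^{Y^2/2}\tag{4.6}$$
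whenever $|\Delta_kX|\le\sqrt hL$, $|\sigma-\sigma_0|\le\delta_n$, $|Y-\xi_k|\le\delta_n$ and $\nu\in\mathcal N_n^\circ$.

Under $P_0$ take $Y=Y_k$. Since $|\log(1+G)-\log(1+g)|\le\log(1+|G-g|)$ for $G,g\ge0$, we get $R_n\le S_n(n^{-1-c_0/2})$ w.o.p. By Lemma 4.2, also $|\Lambda_n(\mathcal N)-\sup_{\mathcal N}\mathbb G_n|\le R_n$ w.o.p. Now (4.4) and (4.5) prove the proposition. ∎

### 4.3. Proof of Proposition 2.7

Let $F_n$ be the empirical distribution function of the $V_k$. Apply Lemma 4.1 to piecewise linear approximations of indicators, on a grid of mesh $n^{-1/9}$. W.o.p., for all $v$,
$$F(v-2n^{-1/9})-n^{-c}\le F_n(v)\le F(v+2n^{-1/9})+n^{-c}.\tag{4.7}$$
In particular, $F_n(v)\asymp v^\kappa$ on $[\ell^{-3},1]$ w.o.p. The variable $\zeta_n=\sup_{v\ge\ell^{-2}}v^{-\kappa}F_n(v)$ always lies in $[1,\ell^{2\kappa}]$, so each of its moments is bounded.

We separate the extreme increments from the others. Fix $\gamma_0\in(1/2,1)$ and a small $c_1>0$ depending on $\gamma_0$. For a level $y\in[(1-c_1)\ell,\ell]$, define
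$$B=c_Fny^{-2\kappa-1}\phi(y)\ge1,\qquad y(v)=\sqrt{y^2+(2\kappa+1)\log(1+y^2v)},\qquad\mathcal C_y=\{k:|Y_k|>y(V_k)\},$$
$$J_y(u)=\sum_kE_{k-1}[e_k(u);k\in\mathcal C_y],\qquad M_y(u)=\sum_{k\notin\mathcal C_y}e_k(u)-n+J_y(u),\qquad Q_y=\sum_{k\in\mathcal C_y}\Big(1+\frac{Y_k^2-y^2}2\Big).$$
Here $M_y(u)$ is a sum of martingale differences and is entire in $u$. We have the identity
$$\mathbb G_n(\mu)=\sum_{k\in\mathcal C_y}\log(1+g_k(\mu))-\int J_y\,d\mu+\int M_y\,d\mu-\sum_{k\notin\mathcal C_y}\rho(g_k(\mu)).\tag{4.8}$$

With $d=\big||u|-y\big|$, put
$$(H_y(u),r(u))=\begin{cases}\big(e^{(y^2-d^2)/2},\ y/(1+d)\big),&|u|\le y,\\ \big(e^{y^2/2},\ y\min(1+d,y)\big),&|u|>y,\end{cases}$$
$$\bar J_y(u)=B\,H_y(u)\,r(u)^\kappa\min(r(u),y),\qquad\|\mu\|_y=\int\bar J_y\,d\mu.$$
The next lemma shows that, for large $B$, the cost $J_y$ dominates the fluctuation $M_y$ on all of $\{|u|\ge\gamma_0\ell\}$.

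**Lemma 4.3.** The following hold for $p\ge2$, uniformly in $y$.

(a) For some $c_2>0$, w.o.p., $J_y\ge2c_2\bar J_y$ on $\mathbb R$. Also $EJ_y(u)\lesssim\bar J_y(u)$ for $|u|\ge\gamma_0\ell$.

(b) With suprema over $|u|\ge\gamma_0\ell$,
$$E\sup|M_y/\bar J_y|^p\lesssim B^{-p/2},\qquad E\sum_{k\notin\mathcal C_y}\sup(e_k/\bar J_y)^2\lesssim B^{-1}.$$

(c) $E\sup_{|u|\le\gamma_0\ell}|M_y(u)|^p\le n^{p\psi(\gamma_0)+o(1)}$.

(d) $EQ_y^p\lesssim B^p$, and $e_k(u)\le H_y(u)e^{(Y_k^2-y^2)/2}$ for $k\in\mathcal C_y$ and all $u$.

*Proof.* By symmetry take $u\ge0$. Fix $1/2<\gamma''<\gamma'<\gamma_0$. Given $V_k=v$, write $s=y^2v$, $\tau=u(1-v)$ and $z=y(v)$, and abbreviate $H=H_y(u)$ and $r=r(u)$. Note that $z-y\to0$ uniformly and that $\phi(z)=\phi(y)(1+s)^{-\kappa-1/2}$.

For $x\ge1$, at most $\zeta_nny^{-2\kappa}x^\kappa$ indices have $s\le x$. A dyadic decomposition gives, for $j\ge0$ and $r\ge1$,
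$$\frac{\phi(y)}y\sum_k(1+s)^je^{-s/(4r)}\lesssim\zeta_nB\,r^{\kappa+j}.\tag{4.9}$$

*Step 1: proof of (a).* The $k$-th term of $J_y(u)$ lies between $\bar\Phi(z-\tau)$ and $2\bar\Phi(z-\tau)$. Suppose that $s\le r/2$. If $u\le y$, then $z-\tau\le d+C/(1+d)$. If $u>y$, then $uv\le1+d$, so $z-\tau\le2$. In both cases Mills' ratio gives
$$\bar\Phi(z-\tau)\gtrsim y^{-1}\phi(y)H\min(r,y).$$
By (4.7), w.o.p. at least $cny^{-2\kappa}r^\kappa$ indices have $s\le r/2$. This proves the lower bound.

Now let $u\ge\gamma'\ell$. If $u\le y$, then $z-\tau\ge d+uv$, and so
$$(z-\tau)^2\ge d^2+2(1+d)uv-1\ge d^2+s/r-1.$$
If $u>y$ and $s>2r$, then $r=y(1+d)$ and $y-\tau\ge yv-d\ge s/(2r)\ge1$. It follows in all cases that
$$\bar\Phi(z-\tau)\lesssim\frac{\phi(y)}yH\min(r,y)e^{-s/(4r)},\qquad e^{p\{y^2-(z-\tau)^2\}/2}\lesssim H^pe^{-s/(4r)}.\tag{4.10}$$
The first bound and (4.9) complete (a). Since $1-v\ge c$, the second bound holds with an extra factor $e^{-u}$ when $u\ge C_1y$, for a large constant $C_1$.

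*Step 2: pointwise moments.* We have $E_{k-1}[e_k(u)^2;Y_k\le x]=e^{\tau^2}\bar\Phi(2\tau-x)$. Take $x=\ell+1\ge z$, and use $e_k(u)\le e^{\tau x-\tau^2/2}$ on $\{Y_k\le x\}$. For fixed $\gamma\in(1/2,1)$ this gives
$$nE_{k-1}[e_k(u)^p;k\notin\mathcal C_y]\le n^{p\psi(\gamma)+o(1)}\qquad\text{if }\tau\le\gamma\ell+1.\tag{4.11}$$
Let $u\ge\gamma'\ell$. If $c_1$ is small, the indices with $\tau<\gamma''\ell$ therefore contribute at most $H^p$ in total. For the other indices $p\tau-z\ge cy$, and direct integration gives
$$E_{k-1}[e_k(u)^p;Y_k\le z]\le\frac{\phi(z)}{p\tau-z}\,e^{p\{z^2-(z-\tau)^2\}/2}.$$
By (4.9) and (4.10), the sum over all $k$ is $O(\zeta_nBH^pr^{\kappa+(p-1)(\kappa+1/2)})$. Consequently,
$$\sum_kE_{k-1}[e_k(u)^p;k\notin\mathcal C_y]\lesssim\zeta_nB^{1-p}\omega(u)\bar J_y(u)^p,\qquad \omega(u)=\begin{cases}r^{-3/2},&\gamma'\ell\le u\le y,\\ y^{-1},&y<u\le C_1y,\\ e^{-u},&u>C_1y.\end{cases}\tag{4.12}$$
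Rosenthal's inequality now gives $E|M_y(u)/\bar J_y(u)|^p\lesssim B^{-p/2}\omega(u)$.

*Step 3: suprema.* For complex $u=u_1+iu_2$ with $0\le u_1\le y$,
$$|e_k(u)e^{u^2/2-uy}|=\frac{e_k(u_1)}{H_y(u_1)}\,e^{u_2^2\{(1-V_k)^2-1\}/2}\le\frac{e_k(u_1)}{H_y(u_1)}.$$
Hence the entire function $\tilde M(u)=M_y(u)e^{u^2/2-uy}$ satisfies at $u$ the moment bound obtained for $M_y/H_y$ at $u_1$.

For real $u\in[\gamma_0\ell,y-2]$, apply the sub-mean value inequality to $|\tilde M|^p$ on the disc with centre $u$ and radius $c(y-u)$, with $c$ small. On this disc $r(u_1)\asymp r(u)$. The supremum of $|M_y/\bar J_y|^p$ over this interval is therefore at most
$$C\int_{\gamma'\ell}^y\int_{|u_2|\le y-u_1}\Big|\frac{\tilde M(u_1+iu_2)}{B\,r(u_1)^{\kappa+1}}\Big|^p\frac{du_2\,du_1}{(1+y-u_1)^2}.$$
Its expectation is at most $CB^{-p/2}y^{-3/2}\int_0^y(1+x)^{1/2}dx\lesssim B^{-p/2}$.

For $u\ge y-2$, use $M_y$ itself and discs of radius $1$. On these discs $|e_k(u_1+iu_2)|\le e^{1/2}e_k(u_1)$, and $\bar J_y$ changes by a bounded factor. Since $\int_{y-3}^\infty\omega\lesssim1$, the first part of (b) follows. The same argument applied to each $e_k$, with $p=2$, gives the second part. Discs of radius $1$ and (4.11) give (c).

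*Step 4: proof of (d).* For each $j\ge1$, the conditional $j$-th moment of the $k$-th term of $Q_y$ is $O(y^{-1}\phi(y)(1+s)^{-\kappa-1/4})$. These moments sum to $O(\zeta_nB)$, so Rosenthal's inequality gives the first claim. For the second, note that $e_k(u)\le\max_{0\le\tau\le u}e^{\tau|Y_k|-\tau^2/2}=H_{|Y_k|}(u)$ and that $\partial_y\log H_y(u)\le y$. ∎

We now prove the proposition. Fix $A>0$ and take $y=\ell-A/\ell$, so that $B\to e^A$. Attach to the index $k$ the point
$$(\operatorname{sgn}Y_k,\eta_k,s_k)=\big(\operatorname{sgn}Y_k,\ \ell(|Y_k|-\ell),\ \ell^2V_k\big).$$
In these coordinates the boundary of $\mathcal C_y$ converges locally uniformly to that of
$$\mathcal D_A=\{\eta>-A+(\kappa+\tfrac12)\log(1+s)\},$$
which has finite $\bar\Pi$-measure.

For each sign, the conditional density of $\eta_k$ is $(c_Fn\ell^{-2\kappa})^{-1}e^{-\eta-\eta^2/(2\ell^2)}$. By (4.7), $F_n(s/\ell^2)/(c_F\ell^{-2\kappa})\to s^\kappa$ in probability for $s>0$. The bound in Step 4 controls large $s$. Hence the sum of the conditional laws of the points, restricted to $k\in\mathcal C_y$, converges weakly in probability to $\bar\Pi|_{\mathcal D_A}$. The individual conditional probabilities of $k\in\mathcal C_y$ tend to zero uniformly. By the Poisson limit theorem for adapted arrays [DR78, Section 3], these two properties imply that the point process of the indices in $\mathcal C_y$ converges in law to $\Pi|_{\mathcal D_A}$.

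For $\gamma\in I$ and $Y_k>0$, we have $H_\ell(\gamma\ell)=e^{\ell^2\psi(\gamma)/2}$ and
$$\frac{e_k(\gamma\ell)}{H_\ell(\gamma\ell)}=\exp\Big\{\gamma(1-V_k)\eta_k-\gamma(1-\gamma)s_k-\frac{\gamma^2s_kV_k}2\Big\}\le e^{\gamma_1\max(\eta_k,0)-cs_k}.$$
For $k\in\mathcal C_y$ with $Y_k<0$, the ratio is smaller by a factor $e^{-c\ell^2}$. Negative $\gamma$ is symmetric. Continuous mapping and dominated convergence show that the first two terms of (4.8), at $\mu=\mu_m$, converge in law in $C(\mathcal M_{I,K})$ to
$$\mathbb L_A(m)=\int_{\mathcal D_A}\log(1+f_m)\,d\Pi-\int_{\mathcal D_A}f_m\,d\bar\Pi.$$
The convergence is joint for finitely many $A$. Likewise, $E\sum_{k\in\mathcal C_y}\rho(g_k(\mu_m))\to\int_{\mathcal D_A}\rho(f_m)d\bar\Pi$ uniformly.

On $\mathcal M_{I,K}$ we have $\|\mu_m\|_y\le Ce^{(1-\gamma_0)A}$ for large $n$, with $C$ independent of $A$. By Lemma 4.3(b), the last two terms of (4.8) have expected uniform norm $O(e^{-(\gamma_0-1/2)A})$. It follows that $\mathbb L_A$ is uniformly Cauchy in probability as $A\to\infty$, and that $\mathbb G_n(\mu_m)$ converges in law to its limit. The same estimate shows that $\mathcal K$ is finite and continuous and is the uniform limit of $\mathcal K_n(\mu_m)$. Finally, $\log^2(1+x)\le2\rho(x)$ for $x\ge0$, so the compensated integral defining $\mathbb L(m)$ exists and $\mathbb L_A(m)\to\mathbb L(m)$ in $L^2$. ∎

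### 4.4. Proof of Theorems 2.8(1) and 2.10(1)

Let $\beta>3/4$ and fix $\gamma_0\in(1/2,\gamma_\beta)$. Then $\mathcal N_n\subset\mathcal N_n^\circ$ for large $n$, and $\psi(\gamma_0)<\beta$. For a small $c>0$, let $\mathcal E_y$ be the event on which
$$J_y\ge2c_2\bar J_y\ \text{ on }\mathbb R,\qquad|M_y|\le c_2\bar J_y\ \text{ on }\{|u|\ge\gamma_0\ell\},\qquad\varepsilon_n\sup_{|u|\le\gamma_0\ell}|M_y|\le n^{-c}.$$
By Lemma 4.3, $P(\mathcal E_y^c)\lesssim B^{-p}$ for every $p$. On $\mathcal E_y$, if $\mu(|u|<\gamma_0\ell)\le\varepsilon_n$, then (4.8) and Lemma 4.3(d) give
$$\mathbb G_n(\mu)\le Q_y\{1+\log(1+C\|\mu\|_y)\}-c_2\|\mu\|_y+1\le C(1+Q_y^2)-\frac{c_2}2\|\mu\|_y.\tag{4.13}$$

Since $\rho(x)/x^2$ decreases, $\sqrt\rho$ is subadditive. Thus $\sqrt{\mathcal K_n}$ is monotone and subadditive. Use $\rho(x)\le x$ on $\mathcal C_y$ and $\rho(x)\le x^2$ off it. Lemma 4.3 gives
$$\mathcal K_n(\mu)\lesssim\|\mu\|_y+\|\mu\|_y^2\qquad\text{if $\mu$ is carried by }\{|u|\ge\gamma_0\ell\}.\tag{4.14}$$
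Similarly, (4.11) and $J_\ell(u)\le2n\bar\Phi(\ell-|u|)$ give
$$\mathcal K_n(\mu)\le n^{\psi(\gamma_0)-\beta+o(1)}\to0\qquad\text{if $\mu$ is carried by $\{|u|\le\gamma_0\ell\}$ and }|\mu|\le\varepsilon_n.\tag{4.15}$$

**Lemma 4.4.** For every $\delta>0$ there are $A,K>0$ and $\gamma_1\in(\beta,1)$ such that the following holds with probability at least $1-\delta$, for $y=\ell-A/\ell$ and large $n$. Let $\mu=\mu^0+\mu^1+\mu^2$, with parts carried by $\{|u|<\gamma_0\ell\}$, $\{\gamma_0\ell\le|u|\le\gamma_1\ell\}$ and $\{|u|\ge\gamma_1\ell\}$, and with $|\mu^0|\le\varepsilon_n$. Then, with a deterministic $o(1)$,
$$\mathbb G_n(\mu)\le\mathbb G_n(\mu^1)-\frac{c_2}2\|\mu^2\|_y+o(1),\qquad\text{and}\qquad\mathbb G_n(\mu^1)\le-1\ \text{ if }\int H_\ell\,d\mu^1>K.$$

*Proof.* Choose $A$ and then $x$ so that $\mathcal E_y\cap\{Q_y\le x\}$ has probability at least $1-\delta$. Adding a measure $\mu'$ raises $\mathbb G_n$ by at most $\int(\sum_ke_k-n)d\mu'$. On our event,
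$$\sum_ke_k(u)-n\le e^xH_y(u)-J_y(u)+M_y(u).$$
The integral of the right side against $\mu^0$ is at most $e^x\varepsilon_nH_y(\gamma_0\ell)+n^{-c}=o(1)$.

For $|u|\ge\gamma_1\ell$ and large $n$, we have $\bar J_y/H_y\ge c/(1-\gamma_1)$. If $\gamma_1$ is close enough to $1$, the right side is thus at most $-c_2\bar J_y/2$ there. The last claim follows from (4.13) and $H_\ell\le e^AH_y$. ∎

Put $I=[\gamma_0,\gamma_1]$. Apply Proposition 2.7 and the portmanteau theorem on an increasing sequence of compact sets. With probability at least $1-\delta$, for all $m^1,m^2\in\mathcal M$ carried by $\{|\gamma|\in I\}$ and $\{|\gamma|\ge\gamma_1\}$ respectively,
$$\mathbb L(m^1+m^2)\le\mathbb L(m^1),\qquad\text{and}\qquad\mathbb L(m^1)\le-1\ \text{ if }|m^1|>K.\tag{4.16}$$
On this event the suprema defining $\Lambda$ and $\Lambda^G$ may be restricted to $\mathcal M_{I,K}$. Since $\delta$ is arbitrary, both are almost surely finite and attained.

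**Lemma 4.5.** Almost surely, $\mathbb L$ is strictly concave on $\mathcal M$.

*Proof.* Along a subsequence, $\mathbb L_A\to\mathbb L$ almost surely on every $\mathcal M_{I,K}$. Each point of $\Pi$ contributes a nonnegative amount to the concavity gap. It therefore suffices to show that, for a difference $m$ of two elements of $\mathcal M$, the function $f_m$ vanishes at all points of $\Pi$ only if $m=0$. By symmetry we treat the part of $m$ on $\{\gamma>0\}$.

Let $\theta=1/(2\kappa+2)$. Divide $[-j-1,-j]$ into $\lceil e^{\theta j}\rceil$ equal intervals, and take their products with $[0,e^{-\theta j}]$. Each box has mean measure at least $ce^{j/2}$. By the Borel–Cantelli lemma, almost surely every box contains a point for all large $j$.

Suppose that the part of $m$ under consideration is nonzero, and let $\gamma_*$ be the minimum of its support. For $\eta\le0$, the gradient of $f_m(1,\cdot,\cdot)$ is $O(e^{\gamma_*\eta})$. Vanishing at the points of $\Pi$ therefore implies $f_m(1,\eta,0)=O(e^{(\gamma_*+\theta)\eta})$ as $\eta\to-\infty$. For $\operatorname{Re}z<\gamma_*$,
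$$\int_{\gamma>0}\frac{m(d\gamma)}{\gamma-z}=\int_{-\infty}^0e^{-z\eta}f_m(1,\eta,0)\,d\eta.$$
The right side is analytic on $\operatorname{Re}z<\gamma_*+\theta$. By Stieltjes inversion, $m$ vanishes on $(0,\gamma_*+\theta)$, a contradiction. ∎

*Convergence for the full family.* Since $\varepsilon_nH_\ell(\gamma\ell)=n^{\psi(|\gamma|)-\beta+o(1)}$, the sets $\{m\in\mathcal M_{I,K}:|\mu_m|\le\varepsilon_n\}$ converge in Hausdorff distance to $\mathcal M_\beta\cap\mathcal M_{I,K}$.

Both estimators satisfy $l_n(\hat\alpha_n,\hat\nu_n)\ge l_n((\hat a_n,\sigma_0),0)-2/n$. By Lemma 4.2, $|\hat\sigma_n-\sigma_0|\le\delta_n$ w.o.p. Apply Proposition 2.6 to both $\mathbf X_n$ and $\mathbf Z_n$, and write $\hat\mu$ for the measure corresponding to $\hat\nu_n$. W.o.p.,
$$|\hat\Lambda_n-\mathbb G_n(\hat\mu)|\le R_n,\qquad\mathbb G_n(\hat\mu)\ge\sup_{|\mu|\le\varepsilon_n}\mathbb G_n-2R_n-\frac1n,\qquad|D_n-\mathcal K_n(\hat\mu)|\le ER_n.\tag{4.17}$$

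On the event of Lemma 4.4, it follows that $\|\hat\mu^2\|_y=o_p(1)$ and that $\hat\mu^1$ is an $o_p(1)$-maximizer. By (4.14), (4.15) and subadditivity,
$$\sqrt{\mathcal K_n(\hat\mu)}=\sqrt{\mathcal K_n(\hat\mu^1)}+o_p(1).$$
Under uniform convergence of the functions and Hausdorff convergence of the compact constraint sets, maxima converge. Near-maximizers also converge if the limiting maximizer is unique. Proposition 2.7, Lemma 4.5 and (4.16) thus give, on letting $\delta\to0$,
$$(\Lambda_n(\mathcal N_n),\hat\Lambda_n,D_n)\to(\Lambda,\Lambda,\mathcal K(\hat m))\quad\text{in law}.$$

*Moments.* Put $W_n=\sup_{|\mu|\le\varepsilon_n}\mathbb G_n+\mathcal K_n(\hat\mu)$. As $y$ varies, $B$ takes every value in $[1,n^{c_1}]$. Suppose that $\mathcal E_y$ and (4.17) hold, and that $Q_y\le B^2$ and $R_n\le B$. Then (4.13) gives $\sup\mathbb G_n+\|\hat\mu\|_y\lesssim B^4$. By (4.14) and (4.15), $W_n\le CB^8$. Hence
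$$P(W_n>CB^8)\le C_pB^{-p},\qquad1\le B\le n^{c_1},$$
for every $p$. Together with (4.4), this bounds every moment of $W_n$. Proposition 2.6, (4.17) and $0\le\Lambda_n(\mathcal N_n^G)\le\Lambda_n(\mathcal N_n)$ give all the required uniform integrability.

*Merton's family.* Let $\mu=\varepsilon\,\mathrm N(u_0,\theta)$ with $\varepsilon\le\varepsilon_n$. Completing the square shows that $e^{\pm u\ell-u^2/2}\mu(du)$ is $x_\pm$ times the law $\mathrm N(\pm\gamma_\pm\ell,\theta/(1+\theta))$, where
$$\gamma_\pm=\frac{\theta\pm u_0/\ell}{1+\theta},\qquad x_\pm=\frac\varepsilon{\sqrt{1+\theta}}\exp\Big\{\frac{\ell^2}2-\frac{(\ell\mp u_0)^2}{2(1+\theta)}\Big\}.$$

For the upper bound, Lemma 4.4 lets us replace $\mu$ by its middle part $\mu^1=\mu_m$, with $m\in\mathcal M_{I,K}$. On the $\gamma$-scale, the normal laws above have variance at most $\ell^{-2}$. Every limit point of such measures $m$ therefore has at most one atom of each sign and no other mass. It belongs to $\mathcal M_\beta$, by the intensity bound. An atom at $\pm\gamma_1$ may be deleted, by (4.16).

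If two atoms remain, then $x_+$ and $x_-$ have positive finite limits. Since $x_+/x_-=e^{2\ell u_0/(1+\theta)}$, the atoms are at $\pm\gamma$ with $\gamma=\lim\theta/(1+\theta)<1$. Also $x_\pm=\varepsilon n^{\gamma+o(1)}$, which forces $\gamma\ge\beta$. Letting $\delta\to0$, we get
$$\limsup_nP(\Lambda_n(\mathcal N_n^G)\ge x)\le P(\Lambda^G\ge x).$$

For the lower bound, single atoms with $|\gamma|>\gamma_\beta$ are obtained with $\theta=0$. Given $\gamma\in(\beta,1)$ and $x_\pm>0$, choose
$$\theta=\frac\gamma{1-\gamma},\qquad u_0=\frac{1+\theta}{2\ell}\log\frac{x_+}{x_-},$$
and solve for $\varepsilon=n^{-\gamma+o(1)}\le\varepsilon_n$. Take $\gamma_1>\gamma$. The middle part of $\mu$ then corresponds in the limit to $x_+\delta_\gamma+x_-\delta_{-\gamma}$. Gaussian tail bounds give $\|\mu^2\|_\ell\le n^{-c}$. By (4.14) and (4.15), $\mu'=\mu-\mu^1$ satisfies $\mathcal K_n(\mu')\to0$. Now
$$\mathbb G_n(\mu)-\mathbb G_n(\mu^1)=\sum_k(g_k(\mu')-|\mu'|)-\sum_k\{\rho(g_k(\mu))-\rho(g_k(\mu^1))\}.$$
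The first sum tends to zero in $L^1$: split it at $g_k(\mu')=1$, centre each part, and use $\rho(x)\asymp\min(x,x^2)$. The second sum is nonnegative and has mean $\mathcal K_n(\mu)-\mathcal K_n(\mu^1)\to0$.

The measures so obtained are dense in $\mathcal M_\beta^G$. Using finitely many at a time gives $\liminf_nP(\Lambda_n(\mathcal N_n^G)>x)\ge P(\Lambda^G>x)$.

*Properties of the limit laws.* The variable $\mathbb L(\delta_\gamma)$ is infinitely divisible with a nonzero Lévy measure on $(0,\infty)$. It is therefore unbounded above, and so are both limits. In particular $\mathfrak b(\beta,\kappa)>0$.

On $\mathcal E_y$, the last three terms of (4.8) have a nonpositive sum for every $\mu$ carried by $\{|u|\ge\gamma_0\ell\}$. Passing to the limit with $A$ large, we get, with probability at least $1/2$,
$$\mathbb L(m)-\int_{\mathcal D_A}\log(1+f_m)\,d\Pi\le0\qquad\text{for all }m\in\mathcal M_\beta.$$
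This event depends only on $\Pi$ outside $\mathcal D_A$. It is independent of $\{\Pi(\mathcal D_A)=0\}$, which has positive probability. Hence $P(\Lambda^G=0)\ge P(\Lambda=0)>0$.

Finally, condition on all of $\Pi$ except a common shift of the $\eta$-coordinates of its points in $\mathcal D_A$. If both signs occur among these points, the shift has a conditional density, and $\mathbb L(m)$ is strictly increasing in it for every $m\ne0$. A given positive number is then the attained maximum for at most one value of the shift. Letting $A\to\infty$ excludes positive atoms.

The behaviour of $\mathfrak b$ as $\beta\downarrow3/4$ is proved in the next subsection. ∎

### 4.5. Proof of Theorems 2.8(2) and 2.10(2)

**Lemma 4.6.** Fix $j_0\in\mathbb N$ and $K>0$. For $1\le j\le j_0$ and $0<\theta<1$, let $m_j=x_j\delta_{\gamma^{(j)}}$, where
$$\gamma^{(j)}=\frac{1+\theta^j}2,\qquad x_j^2=\frac{K^2\theta^j}{2^\kappa\Gamma(\kappa+1)}.$$
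As $\theta\downarrow0$, the vector $(\mathbb L(m_j))_j$ converges in law to $(KZ_j-K^2/2)_j$, where the $Z_j$ are independent standard normal variables.

*Proof.* We have $\int_{\eta>0}f_{m_j}d\bar\Pi=O(x_j)\to0$, so the region $\{\eta>0\}$ is negligible. On $\{\eta\le0\}$ we have $f_{m_j}\le x_j\to0$, and
$$\int_{\eta\le0}f_{m_i}f_{m_j}d\bar\Pi=\frac{x_ix_j\Gamma(\kappa+1)}{(\gamma^{(i)}+\gamma^{(j)}-1)\{\gamma^{(i)}(1-\gamma^{(i)})+\gamma^{(j)}(1-\gamma^{(j)})\}^\kappa}\to K^21_{\{i=j\}}.$$
Thus $\mathcal K(m_j)\to K^2/2$. A second-order expansion of the joint characteristic function of the compensated Poisson integrals completes the proof. ∎

Let $\beta\le3/4$. For fixed $\theta$, the measure $\mu_{m_j}$ has mass $n^{-\psi(\gamma^{(j)})+o(1)}$, and $\psi(\gamma^{(j)})>3/4$. The corresponding one-atom jump measure $\nu_{n,j}$ therefore lies in $\mathcal N_n\cap\mathcal N_n^\circ$ for large $n$. Apply Propositions 2.6 and 2.7 to the family $\{0,\nu_{n,1},\dots,\nu_{n,j_0}\}$. For a rich family $\mathcal N$, this gives
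$$\liminf_nP(\Lambda_n(\mathcal N)>x)\ge P\big(\max_j\mathbb L(m_j)>x\big).$$
Letting $\theta\to0$ and then $j_0\to\infty$ proves Theorem 2.8(2).

For fixed $\theta$, the $m_j$ belong to $\mathcal M_\beta$ once $\beta>3/4$ is close enough to $3/4$. So $\Lambda\to\infty$ in probability as $\beta\downarrow3/4$, and $\mathfrak b\ge E\Lambda\to\infty$.

For Theorem 2.10(2), the information inequality gives $\mathrm{EL}_n(\alpha,\nu)\le El_n(\alpha_0,0)$. Since $a_0\in\mathcal A$, the bias is at least $E\Lambda_n(\mathcal N)-1/n$. This diverges by Fatou's lemma. ∎

### 4.6. Proof of Theorem 2.12

(1) Let $\tilde\alpha$ maximize $l_n(\cdot,0)$ to within $1$. For every $\nu$ in the closure of $\mathcal N$,
$$\Lambda_n(\mathcal N)\ge\sum_k\log(1+G_k(\tilde\alpha,\nu))-T_n|\nu|-1.\tag{4.18}$$

Suppose first that $|\Delta_kX|>\sqrt hL$ for some $k$. Take $\nu=T_n^{-1}\delta_{\Delta_kX}$. By (4.2) and (4.3), $G_k\ge cn^{-1}e^{cL^2}$, so $\Lambda_n\ge cL^2$ for large $n$.

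Otherwise $\Omega_n$ holds, except on an event of probability $O(n^{-1/2})$. By Lemma 4.2 we may assume that $|\tilde\sigma-\sigma_0|\le\delta_n$. We use (4.6) with $Y=\xi_k$, and put $\Sigma_n=n^{-1}\sum_ke^{\xi_k^2/2}$.

Suppose that $\Sigma_n>n^{c_0/2}$. Since $\int_{|u|\le CL}e(u,V_k,\xi_k)du\ge ce^{\xi_k^2/2}$, some $u$ satisfies $n^{-1}\sum_ke(u,V_k,\xi_k)\ge c\Sigma_n/L$. For $\mu=n^{-1}\delta_u$, (4.6) gives $\sum_kG_k\gtrsim\Sigma_n/L$. As $\sum_k\log(1+G_k)\ge\log(1+\sum_kG_k)$, (4.18) yields $\Lambda_n\ge cL$.

Suppose finally that $\Sigma_n\le n^{c_0/2}$. Apply (4.6) at both $\tilde\alpha$ and $\alpha_0$, with $\nu=\nu_n$. Then (4.18) gives
$$\Lambda_n\ge l_n(\alpha_0,\nu_n)-l_n(\alpha_0,0)-1-O(n^{-c_0/2}L^2).$$
The difference $l_n(\alpha_0,\nu_n)-l_n(\alpha_0,0)$ is the logarithm of the true likelihood ratio $\mathcal L_n$. For $x\ge1$, detectability gives $P_{\nu_n}(\mathcal L_n\le x)\le xE_0\min(1,\mathcal L_n)\to0$. The three cases together prove (1).

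(2) Fix $\delta>0$. Choose $K$ and then $j_0$ so that
$$E\min(1,e^{KZ_1-K^2/2})<\delta,\qquad E\Big(1-\frac1{j_0}\sum_je^{KZ_j-K^2/2}\Big)_+<\delta.$$
Let $\mathcal L_{n,j}$ be the likelihood ratio of the measure $\nu_{n,j}$ from Section 4.5. By Propositions 2.6 and 2.7, $(\log\mathcal L_{n,j})_j\to(\mathbb L(m_j))_j$ in law under $P_0$. By Lemma 4.6, for small $\theta$ and all large $n$,
$$\max_jE_0\min(1,\mathcal L_{n,j})<\delta,\qquad E_0\Big(1-\frac1{j_0}\sum_j\mathcal L_{n,j}\Big)_+<\delta.$$
Thus each of the $j_0$ alternatives is at total variation distance more than $1-\delta$ from the null, while their average is at distance less than $\delta$. For some $j$ we therefore have $E_{\nu_{n,j}}\varphi_n\le E_0\varphi_n+\delta$. Letting $\delta$ tend to zero slowly with $n$ gives the required sequence. ∎

## References

[AGM09] J.-M. Azaïs, É. Gassiat and C. Mercadier. The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* 13, 2009.

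[AJ09] Y. Aït-Sahalia and J. Jacod. Testing for jumps in a discretely observed process. *Ann. Statist.* 37, 2009.

[Aka74] H. Akaike. A new look at the statistical model identification. *IEEE Trans. Automat. Control* 19, 1974.

[BBM05] G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

[BC93] P. J. Bickel and H. Chernoff. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 1993.

[BT83] C. A. Ball and W. N. Torous. A simplified jump process for common stock returns. *J. Financ. Quant. Anal.* 18, 1983.

[DF86] D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19, 1986.

[DJ04] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

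[DJ17] M. Ditzhaus and A. Janssen. Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264.

[DR78] R. Durrett and S. I. Resnick. Functional limit theorems for dependent variables. *Ann. Probab.* 6, 1978.

[Har85] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 1985.

[HH80] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[Ing01] Yu. I. Ingster. Adaptive detection of a signal of growing dimension, I and II. *Math. Methods Statist.* 10, 2001, and 11, 2002.

[JZ16] W. Jiang and C.-H. Zhang. Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* 26, 2016.

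[JZ19] W. Jiang and C.-H. Zhang. Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* 25, 2019.

[KSB03] L. Khalaf, J.-D. Saphores and J.-F. Bilodeau. Simulation-based exact jump tests in models with conditional heteroskedasticity. *J. Econom. Dynam. Control* 28, 2003.

[KU26] S. Kusano and M. Uchida. QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.

[LM08] S. S. Lee and P. A. Mykland. Jumps in financial markets: a new nonparametric test and jump dynamics. *Rev. Financ. Stud.* 21, 2008.

[LS04] X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 2004.

[Mer76] R. C. Merton. Option pricing when underlying stock returns are discontinuous. *J. Financ. Econ.* 3, 1976.

[MF26] H. Ma and L. Feng. Adaptive test for jump. arXiv:2605.20828.

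[NKU25] H. Nishikawa, T. Kawai and M. Uchida. Quasi-likelihood ratio test for jump-diffusion processes based on adaptive maximum likelihood inference. arXiv:2502.17058.

[OU21] T. Ogihara and Y. Uehara. Local asymptotic mixed normality via transition density approximation and an application to ergodic jump-diffusion processes. arXiv:2105.00284.

[Uch10] M. Uchida. Contrast-based information criterion for ergodic diffusion processes from discrete observations. *Ann. Inst. Statist. Math.* 62, 2010.

[Ueh25] Y. Uehara. Predictive information criterion for jump diffusion processes. arXiv:2508.00411.

[ZV25] Y. Zhang and S. Volgushev. On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
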